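# THE NUMBER OF STEPS IN CONTINUATION BY POLYNOMIAL EXTRAPOLATION ALONG CURVES ANALYTIC IN A STRIP OR A SECTOR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An iterative continuation process follows a solution curve $x(t)$ of

$$H(x,t)=0,\qquad 0\le t\le 1,\quad x\in R^n, \tag{1.1}$$

by predicting a new point from earlier ones and correcting it with a locally convergent method. If only the end point is wanted, each prediction merely has to fall into the convergence ball of that method. Rheinboldt [10] based an adaptive process on this observation. It predicts with a Lagrange polynomial and takes the longest step for which the estimated error fits into the ball. Other step algorithms may be found in [2], [3], [7].

These algorithms are derived by considering a single step. But a long step leaves sparse nodes for the predictions that follow, and uneven steps, or the omission of some nodes, might be better in the long run. We therefore ask: (a) How few steps suffice when all steps, orders and nodes are chosen in the best way? (b) Does the step rule of [10] reach this number?

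We answer (a) asymptotically for curves analytic in a strip or a sector, assuming that the corrected points are exact and the convergence radius is known. Let $r$ be this radius, relative to a bound for the curve, and let $\Lambda=\log(1/r)$. For the strip $|\operatorname{Im}t|<\rho$ the worst-case number of steps is

$$\Big(\frac3\pi+o(1)\Big)\frac{\Lambda}{\rho},\qquad r\to0,\quad \rho\to0. \tag{1.2}$$

The lower bound holds on a single rational curve, of dimension $O(1/\rho)$, for every choice of steps and nodes. The rule of [10], with a fixed order of about $1.10\,\Lambda$, attains (1.2) without knowledge of $\rho$, if only accepted steps are counted. The best predictor of any kind that never misses the ball has the constant $2/\pi$, so polynomial extrapolation takes one half more steps than necessary.

For a sector we determine the constant for every opening angle, and it depends on the direction of travel. For instance, as $r,\delta\to0$, it takes $(6/\pi^2+o(1))\Lambda\log(1/\delta)$ steps to come within $\delta$ of a square root singularity, and twice as many to leave it again. Question (b) has a positive answer here too, except for one range of angles that we leave open.

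The closest earlier result appears to concern band-limited signals. With equal steps, polynomial extrapolation of increasing order converges for them if the step is below one third of the Nyquist step ([12]; see also [8]). Truncating the spectrum at frequency $\Lambda/\rho$ then suggests (1.2) for equal steps. Orders proportional to $\Lambda$ are known for Taylor methods [6], and extrapolation from a fixed set of noisy data is studied in [1], [11]. The optimality of a greedy step rule, for a different recurrence, is noted in [4]. Our tools are Hermite's error formula [13] and, for the constant $2/\pi$, the classical optimal recovery argument with Blaschke products [9]. To our knowledge, the lower bound for arbitrary steps and nodes, the sector constants, and the analysis of the adaptive rule are new.

Section 2 describes the problem and the process. Section 3 reduces the prediction error to a saddle point problem and solves it. Section 4 contains the bounds for the number of steps, and Section 5 some examples.

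## 2. Description of the problem and of the process

Strips and sectors can be treated together. Fix $\sigma\in(-\pi,\pi)$ and $\omega\in[0,1)$, and set

$$\varphi(u)=\frac{e^{\sigma u}-1}{\sigma},\qquad \Omega=\varphi(\{|\operatorname{Im}u|<1\}),\qquad w(z)=|1+\sigma z|^{\omega}, \tag{2.1}$$

with $\varphi(u)=u$ for $\sigma=0$. For $\sigma=0$ the domain $\Omega$ is a strip. Otherwise it is a sector of half-angle $|\sigma|$ with vertex $-1/\sigma$. After an affine change of $t$, we take the parameter interval to be

$$0\le t\le\varphi(T),\qquad T>0 .$$

Thus the process moves toward the vertex if $\sigma<0$ and away from it if $\sigma>0$.

We use the maximum norm. Let $\mathcal A$ be the class of holomorphic maps $x\colon\Omega\to C^n$, with $n$ arbitrary, which are real for real $t$ and satisfy $\|x(z)\|\le w(z)$. The local method is assumed to return $x(t)$ whenever it is started within the distance $r\,w(t)$ of that point. The weight allows the radius to shrink near the vertex; $\omega=1/2$ corresponds to a turning point.

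The affine maps

$$A_s(z)=e^{\sigma s}z+\varphi(s),\qquad s\in R, \tag{2.2}$$

send $\varphi(u)$ to $\varphi(u+s)$, preserve $\Omega$, and multiply $w$ by $e^{\omega\sigma s}$. Hence $e^{-\omega\sigma s}x\circ A_s\in\mathcal A$ for $x\in\mathcal A$. This allows us to move the point of prediction to $t=0$.

A *schedule* with $N$ steps consists of points $t_k=\varphi(u_k)$, where $0=u_0<\dots<u_N=T$, and of nonempty sets $I_k\subset\{0,\dots,k\}$. Let $L_k$ be the polynomial in $t$ of degree less than $|I_k|$ which interpolates $x$ at the $t_i$, $i\in I_k$. The schedule is *admissible* for $x$ if

$$\|x(t_{k+1})-L_k(t_{k+1})\|\le r\,w(t_{k+1}),\qquad k=0,\dots,N-1 . \tag{2.3}$$

The process of [10] uses the polynomial $L(k,p;t)$ with the nodes $t_k,\dots,t_{k-p}$. Its error estimate is

$$E_k(t)=\|L(k,p+1;t)-L(k,p;t)\|=\big\|x[t_k,\dots,t_{k-p-1}]\big\|\prod_{l=0}^p(t-t_{k-l}), \tag{2.4}$$

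where the brackets denote a divided difference. This is the right side of the step equation (2.8) in [10]. We consider that process with a fixed order $p$, with given $\theta\in(0,1]$ and $\vartheta\in(0,1)$, and without limits on the step:

1. Obtain $t_1,\dots,t_{p+1}$ by any successful steps; $k:=p+1$. [Start]
2. Solve $E_k(t_k+h)=\theta r\,w(t_k)$ for $h>0$, with $h=\infty$ if $E_k\equiv0$. Set $h:=\min(h,\varphi(T)-t_k)$. [Step prediction]
3. Apply the local method at $t_k+h$, starting from $L(k,p;t_k+h)$. [Correction]
4. If it does not return $x(t_k+h)$, set $h:=\vartheta h$ and go to 3. [Rejected trial]
5. Set $t_{k+1}:=t_k+h$. If $t_{k+1}<\varphi(T)$, set $k:=k+1$ and go to 2. [Accepted step]

We call this the *adaptive process*. The loop in steps 3 and 4 is finite, since the prediction error tends to zero with $h$.

## 3. Estimation of the prediction error

If $L$ interpolates $1/(z-t)$ at the nodes $t_i$, $i\in I$, then

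$$\frac1{z-t}-L(t)=\frac1{z-t}\prod_{i\in I}\frac{t-t_i}{z-t_i}. \tag{3.1}$$

Thus, for a prediction at $t=0$, the node $\varphi(-v)$ multiplies the error due to a pole $z$ by $e^{-K(v,z)}$, where

$$K(v,z)=\log\frac{|z-\varphi(-v)|}{|\varphi(-v)|},\qquad v>0 . \tag{3.2}$$

We write $K^+=\max(K,0)$ and

$$\Phi(\ell)=\inf_{z\in\partial\Omega}\int_0^\ell K(v,z)\,dv,\qquad \ell>0 . \tag{3.3}$$

Let $D(\ell)$ be the open disc with the diameter $[\varphi(-\ell),0]$.

LEMMA 3.1. *If $D(\ell)\subset\Omega$ and $z\in\partial\Omega$, then $K(\cdot,z)$ is nonincreasing on $(0,\ell]$. For every complex $z\ne0$, the function $K^+(\cdot,z)$ is nonincreasing on $(0,\infty)$. Moreover, $K(\cdot,z)$ has at most one zero, and is positive before and negative after it. It is positive throughout if $\operatorname{Re}z\ge0$.*

*Proof.* For $s<0$ we have

$$\frac{d}{ds}\log\frac{|z-s|}{|s|}=\frac1{|s|}\operatorname{Re}\frac z{z-s}.$$

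This is nonnegative exactly when $z$ is not in the open disc with diameter $[s,0]$, which gives the first statement. If $|z-s|>|s|$, then $z$ is not in that disc, which gives the second. The rest follows because $|z-s|^2-s^2=|z|^2-2s\operatorname{Re}z$ is affine in $s$. ∎

The next lemma covers both the true error and the estimate (2.4).

LEMMA 3.2. *Fix $\ell>0$ and an integer $m\ge1$, and let $\tau=\ell/(p+m+1)$. Let $t=\varphi(u)$, $s=\varphi(u-v)$ with $0\le v\le\ell$, and $s_l=\varphi(u-v_l)$ with $0<v_0<\dots<v_p$. Suppose that either*

(i) *$v_l=(l+m)\tau$ for all $l$, or*

(ii) *$v_l\le(l+m)\tau$ for all $l$, and $D(\ell)\subset\Omega$.*

*Then, for every $x\in\mathcal A$,*

$$\big\|x[s_0,\dots,s_p,s]\big\|\prod_{l=0}^p(t-s_l)\le w(t)\exp\Big(-\frac{\Phi(\ell)-o(1)}{\tau}\Big),\qquad p\to\infty, \tag{3.4}$$

*where the term $o(1)$ depends only on $p,\sigma,\omega,\ell,m$.*

*Proof.* By (2.2) we may assume $u=t=0$. Write the divided difference as a Cauchy integral over the images of the lines $\operatorname{Im}u=\pm\gamma$, and let $\gamma\uparrow1$. It follows that the left side of (3.4) is at most

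$$\frac{|s_p|}{2\pi}\int_{\partial\Omega}\frac{w(z)\,|dz|}{|z-s|\,|z-s_p|}\cdot\sup_{z\in\partial\Omega}\exp\Big(-\sum_{l=0}^{p-1}K(v_l,z)\Big).$$

The factor before the supremum is bounded, since $\omega<1$ and $s,s_p$ lie in the compact subset $[\varphi(-\ell),0]$ of $\Omega$. By Lemma 3.1, case (ii) reduces to case (i).

In case (i), $\tau\sum_lK(v_l,z)$ is a Riemann sum for the integral in (3.3). It converges uniformly on bounded parts of $\partial\Omega$. Indeed, $\log|z-\varphi(-v)|$ is uniformly continuous there, and $\log|\varphi(-v)|$ is monotone and integrable. As $|z|\to\infty$, $K(v,z)$ tends to $+\infty$ uniformly on $(0,\ell]$. Hence the infimum of the Riemann sums over $\partial\Omega$ is at least $\Phi(\ell)-o(1)$. ∎

The process is free to choose the length $\ell$ of its window of nodes, and the curve is free to place its pole $z$. The resulting game has the value

$$c(\sigma)=\begin{cases}\dfrac{\pi^2}{6|\sigma|}, & -\pi<\sigma\le-\pi/2,\\[2mm] \pi-|\sigma|-\dfrac{\pi^2}{12|\sigma|}, & -\pi/2\le\sigma\le-\pi/4,\\[2mm] \dfrac{\pi-\sigma}{3}, & -\pi/4\le\sigma\le\pi/2,\\[2mm] \dfrac{\pi^2}{12\sigma}, & \pi/2\le\sigma<\pi .\end{cases} \tag{3.5}$$

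THEOREM 3.3. *There is a point $z^*\in\partial\Omega$ such that*

$$\sup_{\ell>0}\Phi(\ell)=\int_0^\infty K^+(v,z^*)\,dv=c(\sigma). \tag{3.6}$$

*For $\sigma>-\pi/4$ the supremum is attained at a point $\ell^*$ with $K(\ell^*,z^*)=0$. For $\sigma\notin(-\pi/2,-\pi/6)$ it may be restricted to those $\ell$ for which $D(\ell)\subset\Omega$.*

*Proof.* Clearly $\Phi(\ell)\le\int_0^\infty K^+(v,z)\,dv$ for all $\ell>0$ and $z\in\partial\Omega$. We show that equality is attained or approached.

*The case $\sigma=0$.* For $z=a\pm i$, the integral $\int_0^\ell\log|z+v|\,dv$ is smallest when $a=-\ell/2$. Take $\ell^*=2/\sqrt3$ and $z^*=-\ell^*/2+i$, so that $0,-\ell^*,z^*$ form an equilateral triangle. Then $K(\ell^*,z^*)=0$, and Lemma 3.1 gives

$$\int_0^\infty K^+(v,z^*)\,dv=\Phi(\ell^*)=\int_{-\ell^*/2}^{\ell^*/2}\tfrac12\log(1+s^2)\,ds-\int_0^{\ell^*}\log v\,dv=2\arctan\frac{\ell^*}2=\frac\pi3 .$$

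Since $\ell^*<2$, we have $D(\ell^*)\subset\Omega$.

For $\sigma\ne0$, the boundary points are given by $1+\sigma z=\varrho e^{\pm i\sigma}$, $\varrho\ge0$, and

$$K(v,z)=\log f(\varrho e^{\sigma v})-\log|e^{\sigma v}-1|,\qquad f(s)=|se^{i\sigma}-1| . \tag{3.7}$$

*The case $|\sigma|\ge\pi/2$.* Here $f\ge1$, so the vertex $z^*=-1/\sigma$ minimizes $K(v,\cdot)$ on $\partial\Omega$ for every $v$. For $\sigma<0$, $K(\cdot,z^*)$ is positive, and $\Phi(\ell)$ increases to

$$-\int_0^\infty\log(1-e^{\sigma v})\,dv=\frac{\pi^2}{6|\sigma|}.$$

For $\sigma>0$, it vanishes at $\ell^*=(\log2)/\sigma$, and

$$\Phi(\ell^*)=-\frac1\sigma\int_1^2\log(s-1)\,\frac{ds}s=\frac{\pi^2}{12\sigma}.$$

All the discs $D(\ell)$ lie in $\Omega$.

*The case $-\pi/2<\sigma\le-\pi/4$.* Put $\alpha=|\sigma|$. We have $f(s)<1$ exactly for $0<s<2\cos\alpha$. Hence

$$\Phi(\ell)\ge\frac{J(\alpha)}\alpha-\int_0^\ell\log(1-e^{-\alpha v})\,dv,\qquad J(\alpha)=\int_0^{2\cos\alpha}\log|se^{i\alpha}-1|\,\frac{ds}s .$$

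As $\ell\to\infty$, the right side tends to $(J(\alpha)+\pi^2/6)/\alpha$. This equals $\int_0^\infty K(v,z^*)\,dv$ for the point $z^*$ with $\varrho=2\cos\alpha$. Since $2\cos^2\alpha\le1$, we have $\operatorname{Re}z^*\ge0$, and so $K(\cdot,z^*)$ is positive. Finally, $J(\pi/2)=0$ and

$$J'(\alpha)=\int_0^{2\cos\alpha}\frac{\sin\alpha\,ds}{1-2s\cos\alpha+s^2}=\pi-2\alpha .$$

Thus $J(\alpha)=-(\pi/2-\alpha)^2$, in agreement with (3.5).

*The case $-\pi/4<\sigma<\pi/2$, $\sigma\ne0$.* Set

$$\beta=\frac{\pi-2\sigma}3,\qquad q=2\cos\beta,\qquad \ell^*=\frac{\log q}\sigma>0,\qquad \varrho^*=2\sin\frac\beta2, \tag{3.8}$$

and define $z^*$ by $1+\sigma z^*=P=\varrho^*e^{i\sigma}$. Then $P=e^{-i\beta}-e^{-2i\beta}$, whence

$$P-1=(1-q)e^{-i\beta},\qquad qP-1=(1-q)e^{-2i\beta}. \tag{3.9}$$

In particular, $f(\varrho^*)=f(q\varrho^*)=|q-1|$. Since $f^2$ is a convex quadratic, the interval between $\varrho^*$ and $q\varrho^*$ is a sublevel set of $f$. It therefore minimizes $\int\log f(s)\,ds/s$ among all intervals of the same logarithmic length. By (3.7), this means that $z^*$ attains the infimum $\Phi(\ell^*)$. Also $K(\ell^*,z^*)=0$, so that $\Phi(\ell^*)=\int_0^\infty K^+(v,z^*)\,dv$ by Lemma 3.1.

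To evaluate this number, write

$$V=\sigma\Phi(\ell^*)=\int_1^q\log\frac{|\varrho^*se^{i\sigma}-1|}{|s-1|}\,\frac{ds}s .$$

Regard the integral as a function of the three variables $q,\varrho^*,\sigma$. By (3.9), its partial derivatives with respect to $q$ and $\varrho^*$ vanish at (3.8). Hence, along (3.8),

$$\frac{dV}{d\sigma}=\arg\frac{P-1}{qP-1}=\beta=\frac{\pi-2\sigma}{3}.$$

As $\sigma\to0$, we have $\ell^*\to2/\sqrt3$, and $z^*=-\varphi(\ell^*)e^{-i\beta}$ stays bounded. Thus $\Phi(\ell^*)$ stays bounded and $V\to0$. It follows that $V=\sigma(\pi-\sigma)/3$, as required.

The disc $D(\ell^*)$ lies in $\Omega$ if $|q-1|/(q+1)\le\sin|\sigma|$. We have

$$q-1=\frac{\sin\sigma}{\cos(\beta/2)},\qquad q+1=\frac{\cos\sigma}{\sin(\beta/2)},$$

so the condition is equivalent to $\cos(\beta/2)\,(1+2\cos\beta)\ge1$. The left side decreases in $\beta$ and exceeds $1.03$ at $\beta=4\pi/9$. Hence the condition holds for $\sigma\ge-\pi/6$. ∎

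## 4. Bounds for the number of steps

In this section $\varepsilon\in(0,1)$ is arbitrary and $T>0$. The constants $C$, and the meaning of "sufficiently small $r$", may depend on $\sigma,\omega,\varepsilon,\theta,\vartheta$. They do not depend on $T$, on $n$, or on the curve.

The lower bounds rest on the following observation. Let $\kappa\ge0$ be nonincreasing on $(0,\infty)$, and suppose that

$$\sum_{i=0}^k\kappa(u_{k+1}-u_i)\ge\Lambda',\qquad k=0,\dots,N-1. \tag{4.1}$$

Then $\sum_{u_i<u}\kappa(u-u_i)\ge\Lambda'$ for every $u\in(0,T]$, and integration over $u$ gives

$$N\int_0^\infty\kappa(v)\,dv\ge T\Lambda'. \tag{4.2}$$

THEOREM 4.1. *There is a rational curve $x\in\mathcal A$, independent of $r$ and of dimension $n\le C(T+1)$, such that for sufficiently small $r$ every schedule admissible for $x$ has*

$$N\ge(1-\varepsilon)\frac{T\Lambda}{c(\sigma)} . \tag{4.3}$$

*If $|\sigma|\ge\pi/2$ and $\omega>0$, then (4.3) also holds for the scalar curve $x(t)=(1+\sigma t)^\omega$.*

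*Proof.* Let $U$ be a small closed disc about $z^*$, and put $\kappa(v)=\sup_{z\in U}K^+(v,z)$. This function is nonincreasing by Lemma 3.1, and it decreases pointwise to $K^+(v,z^*)$ as $U$ shrinks.

It is also integrable for small $U$. The bound $K(v,z)\le\log(1+|z|/|\varphi(-v)|)$ shows this near $v=0$, and also near $v=\infty$ if $\sigma<0$. If $\sigma\ge0$, then $K(\ell^*+1,z^*)<0$, so $\kappa$ vanishes beyond $\ell^*+1$. By (3.6) we can therefore fix $U$ such that

$$\int_0^\infty\kappa(v)\,dv\le\frac{c(\sigma)}{1-\varepsilon/2}. \tag{4.4}$$

Choose $z_0$ in the interior of $U$ and outside $\overline\Omega$. Choose $\eta>0$ so that $A_s(z_0)\in U$ for $|s|\le\eta$. The function

$$g(z)=\frac{1+\sigma z}{z-z_0}=\sigma+\frac{1+\sigma z_0}{z-z_0}$$

satisfies $c_0|g|\le w$ on $\Omega$ for some $c_0>0$, and $1+\sigma z_0\neq0$. As the components of $x$ we take, for real $t$, the real and imaginary parts of

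$$g_j(t)=c_0\,e^{\omega\sigma j\eta}\,g(A_{-j\eta}(t)),\qquad 0\le j\le T/\eta .$$

By (2.2) and the symmetry of $\Omega$ about the real axis, this defines a curve in $\mathcal A$.

Consider the prediction at $u=u_{k+1}$. Choose $j$ with $|j\eta-u|\le\eta$, and let $z=A_{j\eta-u}(z_0)\in U$. Formula (3.1), applied to $g_j$, shows that

$$\|x(t_{k+1})-L_k(t_{k+1})\|\ge c_1w(t_{k+1})\exp\Big(-\sum_{i\in I_k}K(u_{k+1}-u_i,z)\Big), \tag{4.5}$$

where $c_1>0$ depends only on $\sigma,\omega,\varepsilon$. Since $K(\cdot,z)\le\kappa$ and $\kappa\ge0$, admissibility implies (4.1) with $\Lambda'=\Lambda+\log c_1$. Now (4.2) and (4.4) give (4.3).

For the last statement, put $y=1+\sigma t_{k+1}$ and $y_i=1+\sigma t_i$. From

$$y^\omega=\frac{\sin\pi\omega}\pi\int_0^\infty s^{\omega-1}\Big(1-\frac s{s+y}\Big)ds$$

and (3.1), the prediction error has the modulus

$$\frac{\sin\pi\omega}\pi\int_0^\infty\frac{s^\omega}{s+y}\prod_{i\in I_k}\frac{|y-y_i|}{s+y_i}\,ds .$$

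Restricting the integral to $s\le\eta y$ gives (4.5) with $z=-(1+\eta)/\sigma$. This point lies in $U$ for small $\eta$, because here $z^*=-1/\sigma$. ∎

Formula (3.1) remains true for repeated nodes. Hence the same proof applies to Hermite and Taylor predictors, if $N$ counts all the values and derivatives of $x$ that are computed.

THEOREM 4.2. *For sufficiently small $r$ there is a schedule which is admissible for every $x\in\mathcal A$ and has*

$$N\le(1+\varepsilon)\frac{T\Lambda}{c(\sigma)}+C\Lambda . \tag{4.6}$$

*Proof.* By Theorem 3.3, choose $\ell$ with $\Phi(\ell)\ge c(\sigma)/(1+\varepsilon/4)$, and let

$$p=\Big\lceil\Big(1+\frac\varepsilon2\Big)\frac{\ell\Lambda}{\Phi(\ell)}\Big\rceil,\qquad \tau=\frac\ell{p+m+1}. \tag{4.7}$$

For fixed $m$ and small $r$ we then have

$$\frac1\tau\le(1+\varepsilon)\frac\Lambda{c(\sigma)},\qquad \exp\Big(-\frac{\Phi(\ell)-o(1)}\tau\Big)\le r^{1+\varepsilon/4}. \tag{4.8}$$

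Take $m=1$ and consider the grid $u=T-j\tau$, $j=0,1,\dots$. By Lemma 3.2(i) with $s=t$, each grid point $u\ge\ell$ is predicted admissibly from the $p+1$ preceding grid points.

It remains to obtain the grid points in $[0,\ell]$ with $O(\Lambda)$ steps. Fix $\ell_1>0$ so small that $D(\ell_1)\subset\Omega$ and $\Phi(\ell_1)>0$. Let $p_1=\lceil2\ell_1\Lambda/\Phi(\ell_1)\rceil$ and $\tau_1=\ell_1/(p_1+2)$. Begin with $p_1$ steps so short that prediction of order zero is admissible for all $x\in\mathcal A$; this is possible by Cauchy's estimate for $x'$. By Lemma 3.2(ii), any further steps of length at most $\tau_1$ in $u$ are admissible with the order $p_1$. Since $p$, $p_1$ and $1/\tau_1$ are $O(\Lambda)$, we can pass through all the required grid points in $O(\Lambda)$ such steps. ∎

This schedule uses the shape and size of $\Omega$. The adaptive process achieves the same bound from the estimate (2.4). That estimate may be far too optimistic on a particular curve, but the proof does not require it to be reliable.

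THEOREM 4.3. *Let $\sigma\notin(-\pi/2,-\pi/6)$. For sufficiently small $r$ there is an order $p\le C\Lambda$, independent of $T$, with which the number of accepted steps of the adaptive process satisfies (4.6) for every $x\in\mathcal A$. For $\sigma=0$ one may take*

$$p=\Big\lceil\Big(1+\frac\varepsilon2\Big)\frac{2\sqrt3}{\pi}\Lambda\Big\rceil .$$

*Proof.* By Theorem 3.3, the number $\ell$ in (4.7) can be chosen with $D(\ell)\subset\Omega$. For $\sigma=0$ we take $\ell=2/\sqrt3$. Let $m=\lceil2/\vartheta\rceil$. For small $r$ we have (4.8), and also

$$\vartheta\varphi(m\tau)\ge\varphi(\tau). \tag{4.9}$$

We compare the process with the points $a_k=(k-p-1)\tau$, and claim that

$$u_k\ge\min(a_k,T) \tag{4.10}$$

for as long as the process runs. This is trivial for $k\le p+1$. Suppose that it holds up to some $k\ge p+1$ with $u_k<T$. If $u_k\ge a_{k+1}$, it holds for $k+1$ as well. Otherwise put $u^+=a_k+m\tau$ and $t^+=\varphi(u^+)$. For $u_k<u\le u^+$, the induction hypothesis gives

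$$u-u_{k-l}\le(l+m)\tau,\qquad l=0,\dots,p+1 .$$

We may therefore apply Lemma 3.2(ii) with $s_l=t_{k-l}$, once for $s=t$ and once for $s=t_{k-p-1}$. By (4.8), both the true error and $E_k(t)$ are at most $r^{1+\varepsilon/4}w(t)$ for $t_k<t\le t^+$. On this interval $w(t)/w(t_k)$ is bounded. Hence, for small $r$, the first trial point is at least $\min(t^+,\varphi(T))$, and no trial point $t\le t^+$ is rejected.

If the first trial is accepted, (4.10) follows for $k+1$. If not, the last rejected trial point exceeds $t^+$. Using $t_k\ge\varphi(a_k)$ and (4.9), we obtain

$$t_{k+1}\ge(1-\vartheta)t_k+\vartheta t^+\ge\varphi(a_k)+\vartheta e^{\sigma a_k}\varphi(m\tau)\ge\varphi(a_{k+1}).$$

This proves (4.10). Consequently $N\le T/\tau+p+2$, and (4.8) gives the result. ∎

The induction is unaffected if some accepted steps are longer. Thus one may first try the longest step offered by any order, as suggested in [10], provided that the process returns to step 2 with the order $p$ after a failure.

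For comparison, consider a *general process*. This is any deterministic rule which, from $x(t_0),\dots,x(t_k)$, selects $t_{k+1}\in(t_k,\varphi(T)]$ and a prediction for $x(t_{k+1})$. We require that the prediction error be at most $r\,w(t_{k+1})$ for every $x\in\mathcal A$ of the given dimension.

THEOREM 4.4. *Every general process needs at least $2T\Lambda/\pi$ steps for some $x\in\mathcal A$. For sufficiently small $r$ there is one that needs at most $(1+\varepsilon)2T\Lambda/\pi+C\Lambda$ steps for every $x\in\mathcal A$.*

*Proof.* Let

$$B_k(u)=\prod_{i=0}^k\tanh\frac{\pi(u-u_i)}4,\qquad \kappa(v)=\log\coth\frac{\pi v}4 .$$

Then $B_k$ is the Blaschke product of the strip $|\operatorname{Im}u|<1$ with the zeros $u_i$. The function $\kappa$ is decreasing, and $\int_0^\infty\kappa\,dv=\pi/2$.

Apply the process to $x\equiv0$. The two curves with first component $\pm e^{\omega\sigma u}B_k(u)$ and all other components zero belong to $\mathcal A$. They yield the same data up to $t_k$, and hence the same prediction at $t_{k+1}$. Therefore $B_k(u_{k+1})\le r$. This is (4.1) with $\Lambda'=\Lambda$, and (4.2) gives the lower bound.

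Conversely, predict with any member of $\mathcal A$ that matches the data. By Schwarz's lemma the error is at most $2w(t_{k+1})B_k(u_{k+1})$. Choose $\ell$ with $\int_0^\ell\kappa\,dv\ge(\pi/2)/(1+\varepsilon/4)$, and put

$$p=\Big\lceil\frac{(1+\varepsilon/2)\,\ell\Lambda}{\int_0^\ell\kappa\,dv}\Big\rceil,\qquad \tau=\frac\ell{p+1}.$$

Take $p$ very short steps as before, and then steps of length $\tau$ in $u$, shortening the last one if necessary. For the latter steps and small $r$,

$$-\log B_k(u_{k+1})\ge\sum_{l=1}^{p+1}\kappa(l\tau)\ge\frac1\tau\int_\tau^\ell\kappa\,dv\ge\Lambda+\log2 .$$

The number of steps is at most $T/\tau+p+1$, which gives the upper bound. ∎

## 5. Some examples

Theorems 4.1 and 4.2 show that the least worst-case number of steps with Lagrange predictors is asymptotic to $T\Lambda/c(\sigma)$ as $r\to0$ and $T\to\infty$. Table 1 lists some values. The fourth column gives the asymptotic order of the predictor, divided by $\Lambda$. The last column compares the number of steps with that of Theorem 4.4. An infinite entry means that $c(\sigma)$ is only approached as the window grows.

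**Table 1**

| $\sigma$ | $c(\sigma)$ | Window $\ell^*$ | $\ell^*/c(\sigma)$ | $\pi/(2c(\sigma))$ |
|---|---|---|---|---|
| $\pi/2$ | $\pi/6$ | 0.441 | 0.843 | 3 |
| $0$ | $\pi/3$ | 1.155 | 1.103 | 3/2 |
| $-\pi/6$ | $7\pi/18$ | 2.020 | 1.653 | 9/7 |
| $-\pi/\sqrt{12}$ | $\pi(1-1/\sqrt3)$ | $\infty$ | $\infty$ | 1.183 |
| $-\pi/2$ | $\pi/3$ | $\infty$ | $\infty$ | 3/2 |

As a first example, let the curve of (1.1) be holomorphic and bounded by $1$ for $|\operatorname{Im}t|<\rho$. After scaling we have $\sigma=0$ and $T=1/\rho$, which gives (1.2). The adaptive process is invariant under this scaling, and its order in Theorem 4.3 does not involve $\rho$.

In general, condition (2.3) cannot be relaxed. Let $\xi\approx1.39$ be the positive root of $(1+\xi^2)\arctan\xi=2\xi$, and let $x(t)$ be the curve of Theorem 4.1. For the system

$$H_i(y,t)=\arctan\frac{\xi\,(y_i-x_i(t))}{r\,w(t)},\qquad i=1,\dots,n,$$

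Newton's method converges precisely when the starting error is less than $r\,w(t)$.

As a second example, consider the curves

$$x_-(t)=\sqrt{1+\delta-t},\qquad x_+(t)=\sqrt{\delta+t},\qquad 0\le t\le1,$$

with the radii $r\,x_\pm(t)$. They approach and leave a turning point, respectively. Here we may take $\omega=1/2$, $\sigma=\pm\pi/2$ and $|\sigma|T=\log(1+1/\delta)$. By Theorems 4.1 and 4.2, the least numbers of steps on these two curves satisfy

$$N_-\sim\frac6{\pi^2}\log\frac1r\,\log\frac1\delta,\qquad N_+\sim\frac{12}{\pi^2}\log\frac1r\,\log\frac1\delta,\qquad r,\delta\to0 .$$

By Theorem 4.3, the adaptive process with a suitable order needs no more accepted steps, up to a factor $1+\varepsilon$. Thus the same arc costs twice as much in one direction as in the other.

Finally, a curve that is bounded and holomorphic for $|\operatorname{Im}u|<1$ belongs, after scaling and as a function of $t=\varphi(u)$, to the class $\mathcal A$ with $\omega=0$ for every $\sigma$. We may therefore choose $\sigma$ freely, by extrapolating with polynomials in $e^{\sigma u}$. Conformal changes of variable are used for a similar purpose in quadrature [5]. The choice $\sigma=-\pi/6$ asymptotically saves one seventh of the steps in (1.2), and it is covered by Theorem 4.3. The maximum of (3.5) occurs at $\sigma=-\pi/\sqrt{12}$, where the schedule of Theorem 4.2 saves about 21 percent. No value of $\sigma$ reaches the constant of Theorem 4.4.

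We have not bounded the number of rejected trials in Theorem 4.3, nor considered errors in the corrected points. It also remains open whether the adaptive process attains $c(\sigma)$ for $-\pi/2<\sigma<-\pi/6$.
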